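# Minimax-optimal last iterates in large games with bandit feedback using a small log-barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two uncoupled players, each with at most $K$ actions, learn a zero-sum matrix game from their own actions and losses. Averaged policies reach an exploitability gap $\varepsilon$ after $\tilde{\mathcal O}(K/\varepsilon^2)$ iterations, while the best published guarantee for dynamics without averaging is $\tilde{\mathcal O}(K/\varepsilon^4)$. We show that the extra cost of the last iterate is additive and dimension-free. A learning rule that stores only the current policy, regularized by the entropy and a small log-barrier, has gap at most $\varepsilon$ with high probability at each iteration after
$$\tilde{\mathcal O}\left(\frac K{\varepsilon^2}+\frac1{\varepsilon^4}\right).$$
The resulting rate $\tilde{\mathcal O}(\sqrt{K/T}+T^{-1/4})$ is minimax optimal for all horizons $T\le K^2$, even among centralized algorithms. The same bound holds simultaneously for all players of a zero-sum network game, with a polylogarithmic dependence on their number.

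## 1 Introduction

When two bandit algorithms with small regret play a zero-sum matrix game, their average policies approach equilibrium at the optimal rate $\tilde{\mathcal O}(\sqrt{K/T})$ (Auer et al., 2002; Neu, 2015). The policies themselves need not converge. Averages are awkward to maintain in large games, so much recent work asks what can be guaranteed for the current policies.

For players who do not see each other's actions, Cai et al. (2023) obtained a rate $t^{-1/8}$ with high probability. Cai et al. (2025) obtained $\tilde{\mathcal O}((K/t)^{1/5})$ by playing averages of auxiliary iterates. Fiegel et al. (2025) showed that regularized EXP3, tuned to a horizon $T$, has a last iterate with gap $\tilde{\mathcal O}((K/T)^{1/4})$ in $L^2$. They also gave a $t^{-1/4}$ lower bound on $2\times2$ games in which one player's actions are never observed. Fiegel et al. (2026) used the log-barrier and an analysis in the dual to obtain the rate $t^{-1/4}$ at all iterations with high probability, with a factor at least linear in $K$. When the opponent's actions are observed, the rate $t^{-1/2}$ is attainable (Hait et al., 2026), including with the optimal dependence on $K$ (Zhang, 2026).

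In all these results with hidden actions, the slow rate multiplies the size of the game. This suggests that giving up averaging costs a factor $\varepsilon^{-2}$ in sample complexity. We show that in large games it costs only logarithmic factors.

**Main contributions:**

- We propose Algorithm 1, which uses no averaging, clock, batches or shared randomness. From any initial profile, its iterates have gap at most $\varepsilon$ after $\tilde{\mathcal O}(K/\varepsilon^2+\varepsilon^{-4})$ iterations (Theorem 5.2). This is optimal up to logarithms when $K\ge\varepsilon^{-2}$. In the same regime, the rule also has near-optimal regret against arbitrary opponents.
- We prove the same bound for the largest individual gap in zero-sum network games with $N$ players (Theorem 7.2). We know of no earlier bound in this feedback model that is polylogarithmic in $N$, with or without averaging.
- The proof rests on a dimension-free transport inequality for the law of the iterates, in place of a bound on their distance to a regularized equilibrium.

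Like the bound for regularized EXP3, our theorems use parameters tuned to the target accuracy. The horizon-free version, Corollary 5.3, excludes a deterministic set of iterations of density zero. In this respect it is weaker than the guarantee of Fiegel et al. (2026), which covers every iteration.

## 2 Problem formulation

**Zero-sum matrix game:** Each player $p\in\{1,2\}$ has an action set $\mathcal A_p$ of size at most $K$, where $K\ge2$. A pair of actions produces a loss $\ell(a_1,a_2,\omega)\in[0,1]$, where $\omega$ is fresh noise. Player 1 suffers $\ell_1=\ell$ and player 2 suffers $\ell_2=1-\ell$. Let $W$ be the set of mixed profiles $w=(w_1,w_2)$, and write $\ell(w_1,w_2)$ for the expected loss. The exploitability gap is
$$\mathrm{EG}(w)=\max_{w_2'}\ell(w_1,w_2')-\min_{w_1'}\ell(w_1',w_2).$$

**Sequential learning with bandit feedback:** At iteration $t$, each player draws an action from its policy $w_p^t$ with private randomness. It observes only this action and its own loss.

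We write $N$ for the number of players, so $N=2$ until Section 7. Coordinates of a profile are indexed by $i=(p,a)$. In a formula involving $i$, the letter $p$ denotes its owner. We set $u_p=1/|\mathcal A_p|$.

## 3 Characterization as a variational inequality problem

The **pseudo-gradient** $F$ has coordinates $F_{p,a}(w)$, the expected loss of player $p$ when it plays $a$ and the others follow $w$. The individual gap of player $p$ is
$$\mathrm{Gap}_p(w)=\langle F_p(w),w_p\rangle-\min_aF_{p,a}(w).$$
We have $\mathrm{EG}(w)=\mathrm{Gap}_1(w)+\mathrm{Gap}_2(w)=\max_{w'}\langle F(w),w-w'\rangle$. The zero-sum structure is used only through monotonicity:
$$\langle F(w)-F(w'),w-w'\rangle\ge0\qquad\text{for all }w,w'\in W.\tag{1}$$

## 4 Intuition of the approach

This section is heuristic and is not used in the proofs.

Consider an entropy-regularized dynamics with learning rate $\eta$ and regularization strength $\tau\approx\varepsilon$, near its rest point $w^\star$. In the coordinates $\xi_i=(w_i-w_i^\star)/\sqrt{w_i^\star}$, its linearization is
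$$\xi^{t+1}=(1-\eta\tau)\xi^t-\eta J\xi^t+\eta\,\mathrm{noise}^t .$$
The matrix $J$ is skew-symmetric. Both $J$ and the covariance of the noise have bounded operator norm. For $\eta\ll\tau$, this recursion mixes in about $1/(\eta\tau)$ iterations, and its stationary covariance has operator norm $\mathcal O(\eta/\tau)$.

Bounding the gap by $\tau+\|\xi\|$ involves the trace of this covariance, which is of order $K\eta/\tau$. This leads to $K/\varepsilon^4$ iterations. However, the gap depends only on the expected losses of the actions and of the policies. Each of these is a linear form of bounded norm in $\xi$, so its variance is only $\mathcal O(\eta/\tau)$.

Two separate conditions should therefore suffice:

- $\eta/\tau\lesssim\varepsilon^2$, so that expected losses fluctuate by at most $\varepsilon$;
- $\eta/\tau\lesssim1/K$, so that the noise does not erase probabilities of order $1/K$.

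Together they give a mixing time of $K/\varepsilon^2+\varepsilon^{-4}$.

The linearization is far too inaccurate to prove this. At such a learning rate, each probability fluctuates by a nearly constant fraction of its value, and the neglected terms can move the mean of $w^t$ by much more than $\varepsilon$. We will instead compare two random trajectories with each other, without locating the point around which they fluctuate.

## 5 Main algorithm

Let $H(\mu)=-\sum_a\mu_a\log\mu_a$. Player $p$ uses the regularizer
$$\Psi(\mu)=-H(\mu)-u_p\sum_a\log\mu_a .$$
The weights of the log-barrier sum to one, so its bias does not grow with $K$. The player takes a stochastic gradient step in the Fisher metric of the simplex.

> **Algorithm 1: Regularized reinforcement with a small log-barrier (player $p$)**
>
> **Input:** learning rate $\eta$, regularization strength $\tau$, any initial policy $\mu$.
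>
> At each iteration:
>
> 1. **Sample** and **play** $a\sim\mu$, and **observe** the loss $\ell$.
> 2. **Draw** a private reward $Y\in[0,1]$ with density $\rho(y\mid\ell)=1+(1-2\ell)(y-\tfrac12)$.
> 3. **Update** all actions $b$ simultaneously:
> $$\mu_b\leftarrow\mu_b+\eta Y\big(\mathbb 1\{b=a\}-\mu_b\big)+\eta\tau\big(u_p-\mu_b-\mu_b\log\mu_b-\mu_bH(\mu)\big).$$

The reward has conditional mean $7/12-\ell/6$, so step 2 only rescales the game. Its purpose is to give the reward a density that is bounded below, including near zero.

The reinforcement term is the rule of Cross (1973). The log-barrier produces the mutation term studied by Abe et al. (2022), and the entropy produces the exploration term of Q-learning dynamics (Leonardos et al., 2021). Adding a small log-barrier to the entropy to stabilize a bandit algorithm goes back to Bubeck et al. (2018).

**Assumption 5.1.** Given $\varepsilon,\delta\in(0,1]$, all players use
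$$L=\log\frac{4KN}{\varepsilon\delta},\qquad\tau=\frac{\varepsilon}{12L},\qquad\eta=\frac{c_0\,\tau}{L^5(K+\varepsilon^{-2})},$$
where $c_0\in(0,1]$ is a sufficiently small universal constant.

**Theorem 5.2.** *There is a universal constant $C_0$ with the following property. If both players run Algorithm 1 under Assumption 5.1, from any initial profile, then*
$$\mathbb P\big(\mathrm{EG}(w^t)>\varepsilon\big)\le\delta\qquad\text{for every }t\ge T_0(\varepsilon,\delta):=C_0L^8\left(\frac K{\varepsilon^2}+\frac1{\varepsilon^4}\right).$$

Replacing $\delta$ by $\delta/T$ makes the guarantee simultaneous over $T$ iterations. Since the initial profile is arbitrary, the players also recover within $T_0$ iterations after an unannounced change of the game.

**Corollary 5.3.** *(i) For a given horizon $T$, the parameters can be chosen so that, with probability at least $1-\delta$,*
$$\mathrm{EG}(w^t)=\tilde{\mathcal O}\big(\sqrt{K/T}+T^{-1/4}\big)\qquad\text{for all }t\in[T/2,T].$$

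*(ii) There is a horizon-free schedule of parameters such that, with probability at least $1-\delta$, $\mathrm{EG}(w^t)=\tilde{\mathcal O}(\sqrt{K/t}+t^{-1/4})$ for all $t\ge2$ outside the density-zero set $\bigcup_{k\ge1}[2^k,2^k+2^k/k)$.*

**Proposition 5.4.** *Suppose one player runs Algorithm 1 under Assumption 5.1, starting from the uniform policy, against an adaptive adversary. For every $T\ge T_0$, its expected regret against each fixed action is at most $\varepsilon T$.*

**Remark 5.5 (Optimality).** Finding an $\varepsilon$-optimal arm among $K$ Bernoulli arms, with failure probability below a universal constant, requires $\Omega(K/\varepsilon^2)$ samples in the worst case (Mannor and Tsitsiklis, 2004). Take a game in which the loss depends only on the action of player 1. An action drawn from a policy with gap $\varepsilon$ is $C\varepsilon$-optimal with probability at least $1-1/C$. Hence, for small $\varepsilon$ and $\delta$, every algorithm needs $\Omega(K/\varepsilon^2)$ iterations, even if it controls both players and outputs an average.

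Corollary 5.3(i) is thus optimal up to logarithms for $K\le T\le K^2$, that is, until the number of observations exceeds the size of the matrix. In this range the same tuning gives regret $\tilde{\mathcal O}(\sqrt{KT})$, which is also optimal up to logarithms (Auer et al., 2002). We do not claim that the term $\varepsilon^{-4}$ is necessary.

## 6 Analysis of the algorithm

We describe the four steps of the proof. The lemmas are proven in the appendix.

For the analysis, we multiply the reinforcement term $\eta Y(\mathbb 1\{b=a\}-\mu_b)$ by a parameter $\lambda\in[0,1]$. The iterates then form a Markov chain, which is Algorithm 1 for $\lambda=1$ and is deterministic for $\lambda=0$. All lemmas hold for every $\lambda$ under Assumption 5.1. The letter $C$ denotes universal constants that do not depend on $c_0$. Set
$$\gamma=\eta\tau,\qquad\Lambda=\log\frac{4K}\tau,\qquad n=\left\lceil\frac L{c_0\gamma}\right\rceil,$$
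$$W_0=\{w\in W:\ w_i\ge\tau u_p/4\text{ for all }i\},\qquad D(w',w)=\sum_p\mathrm{KL}(w_p'\|w_p).$$

Following Fiegel et al. (2026), we control the gap through a residual of the regularized operator. They bound its local dual norm. We bound each coordinate separately, and only from above.

**Definition 6.1.** For $w\in W_0$, the **residual** of coordinate $i$ is
$$f_i(w)=\frac\lambda6\big(\langle F_p(w),w_p\rangle-F_i(w)\big)+\tau\big(\psi_p(w_i)-1-H(w_p)\big),$$
where $\psi_p(x)=\min\{\Lambda,\ \frac{u_p}{2x}-\log x\}$. A profile $w\in W_0$ is **good** if $\max_if_i(w)\le\tau/4$.

**Lemma 6.2.**

1. *The chain is in $W_0$ after $\lceil1/\eta\rceil$ iterations, and it never leaves $W_0$.*
2. *If $\lambda=1$ and $w$ is good, then $\mathrm{Gap}_p(w)\le\varepsilon/2$ for all $p$.*
3. *Every stationary law $\pi$ on $W_0$ satisfies $\mathbb E_\pi f_i\le0$ for all $i$.*
4. *On $W_0$, $|f_i(w)-f_i(w')|\le G\sqrt{D(w',w)}$, where $G=C\tau\sqrt{L^3(K+\varepsilon^{-2})}$.*

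It remains to show that the residuals concentrate. Let $P_w$ be the law of the **sample** of one iteration played at $w$, which consists of the actions, the noise and the private rewards. The next lemma says that a good profile attracts every other profile. It also bounds the effect of drawing the sample from a wrong law, with no factor $K$ or $N$.

**Lemma 6.3.** *Let $w,w'\in W_0$ with $w'$ good. Let $w^+$ be obtained from $w$ with a sample of law $P_w$, and let $w'^+$ be obtained from $w'$ with a sample of any law $Q$. The two samples can be coupled so that*
$$\mathbb E\,D(w'^+,w^+)\le\Big(1-\frac\gamma2\Big)D(w',w)+CL\frac\eta\tau\,\mathrm{KL}(Q\|P_{w'}).$$

As in the relative entropy method of Dafermos (1979), only one of the two trajectories has to be well behaved. We take it to be the chain conditioned on an event. This is Marton's (1996) approach to concentration; see Talagrand (1996) for quadratic costs and Djellout et al. (2004) for contracting Markov chains.

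**Lemma 6.4.** *Let $(w'^t)_{t\le n}$ and $(w^t)_{t\le n}$ be two copies of the chain, with arbitrary initial laws on $W_0$. Let $E$ be an event of positive probability for the first copy, on which $w'^0,\dots,w'^{n-1}$ are good. The first copy conditioned on $E$ can be coupled with the second copy so that*
$$\mathbb E\,D(w'^n,w^n)\le N\Lambda e^{-\gamma n/2}+CL\frac\eta\tau\log\frac1{\mathbb P(E)}.$$

Our chain is only known to contract along good trajectories, and proving that trajectories are good requires contraction. The last lemma breaks this circle by improving its own hypothesis. Define
$$\chi(w)=\min\Big\{1,\Big(\frac8\tau\max_if_i(w)-1\Big)_+\Big\},\qquad\Theta(\lambda)=\max_{w^0\in W_0}\mathbb E\,\chi(w^n),\qquad\delta_0=\frac\delta{4n}.$$
The function $\chi$ equals $1$ on profiles that are not good.

**Lemma 6.5.** *If the chain with parameter $\lambda$ has a stationary law $\pi$ on $W_0$ with $\pi(\text{not good})\le\delta_0$, then $\Theta(\lambda)\le\delta_0/2$.*

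The hypothesis is immediate for $\lambda=0$, and a continuity argument carries it to $\lambda=1$.

## 7 Extension to network games

Consider $N\ge2$ players with at most $K$ actions each. An iteration has finitely many independent **inputs** $z=(z_j)_j$. These are the actions $z_p=a_p$ of the players and some real noise variables with fixed laws. Player $p$ observes only $a_p$ and its loss $\ell_p(z)\in[0,1]$. The quantities $F$ and $\mathrm{Gap}_p$ are defined as in Section 3.

For $j\ne p$, let $I_{pj}$ be the largest change in $\ell_p$ that can be caused by changing the input $j$ alone, and set $I_{pp}=0$.

**Assumption 7.1.** The operator $F$ satisfies (1), and all row and column sums of the matrix $I$ are at most $2$.

The main example is a zero-sum network, or polymatrix, game:
$$\ell_p=\sum_{q\ne p}c_{pq}\,\ell_{pq}(a_p,a_q,\omega_{\{p,q\}}).$$
Here $\ell_{pq}=1-\ell_{qp}\in[0,1]$, and the weights satisfy $c_{pq}=c_{qp}\ge0$ and $\sum_qc_{pq}\le1$. Each edge contributes zero to the left-hand side of (1). The inputs $a_q$ and $\omega_{\{p,q\}}$ each have influence at most $c_{pq}$ on $\ell_p$, so Assumption 7.1 holds. A matrix game is the case of a single edge.

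**Theorem 7.2.** *Suppose Assumption 7.1 holds and all players run Algorithm 1 under Assumption 5.1. From any initial profile,*
$$\mathbb P\Big(\max_p\mathrm{Gap}_p(w^t)>\varepsilon/2\Big)\le\delta\qquad\text{for every }t\ge C_0\log^8\!\Big(\frac{4KN}{\varepsilon\delta}\Big)\left(\frac K{\varepsilon^2}+\frac1{\varepsilon^4}\right).$$

The players do not need to know the graph. The usual averaging argument (Cai and Daskalakis, 2011) bounds the sum of the gaps by the sum of the average regrets, so it needs $\tilde{\mathcal O}(N^2K/\varepsilon^2)$ iterations to control the largest gap. Earlier last-iterate bounds under bandit feedback are also polynomial in $N$ (Faizal et al., 2024; Cai et al., 2025).

## 8 Conclusion

In games with at least $\varepsilon^{-2}$ actions, the current policy of a simple uncoupled rule reaches accuracy $\varepsilon$ as fast as any output of any algorithm, up to logarithms. The policy fluctuates by much more than $\varepsilon$, but very little of this fluctuation lies in any direction that an opponent can exploit.

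Some questions remain:

- Is the randomized reward needed? We use it to couple samples, and we do not know whether regularized EXP3 satisfies the same bound.
- How large can the gap become in the windows excluded from Corollary 5.3(ii)?
- Does an additive bound hold in extensive-form games, and which feature of the tree governs its second term?

## A Proof - Properties of the residual

The appendix works under Assumption 7.1, which covers matrix games. Since $L\ge\log16$, the parameters satisfy
$$1+\log K\le\Lambda\le3L,\qquad\tau\Lambda\le1,\qquad\eta\le c_0\tau/K.\tag{2}$$

For $i=(p,a)$, set $X_i=Y_p\mathbb 1\{a_p=a\}$. On $W_0$, the update reads $w_i^+=w_i(1+\beta_i)$ with
$$\beta_i=\lambda\eta\Big(\frac{X_i}{w_i}-Y_p\Big)+\gamma g_i(w),\qquad g_i(w)=\frac{u_p}{w_i}-\log w_i-1-H(w_p).\tag{3}$$
Under $P_w$ we have $\mathbb EX_i^2\le w_i$, and the mean of $\beta_i$ is
$$v_i(w)=\frac{\lambda\eta}6\big(\langle F_p(w),w_p\rangle-F_i(w)\big)+\gamma g_i(w).$$
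On $W_0$ we have $0\le-\log w_i\le\Lambda$, hence $-\log w_i\le\psi_p(w_i)\le\frac{u_p}{2w_i}-\log w_i$. Therefore
$$\eta f_i(w)+\frac{\gamma u_p}{2w_i}\le v_i(w)\le\eta f_i(w)+\frac{\gamma u_p}{w_i}.\tag{4}$$

We will repeatedly use the inequalities $\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q')$ and $\sum_a(\sqrt{q_a}-\sqrt{q'_a})^2\le\mathrm{KL}(q\|q')$.

**Proof of Lemma 6.2.**

*Item 1.* The update preserves the total mass of each policy. Since $\gamma(1+\log K)\le\eta$, it satisfies
$$w_i^+\ge(1-2\eta)w_i+\eta\tau u_p$$
on all of $W$, with the convention $0\log0=0$. Thus $W$ and $W_0$ are invariant. Moreover, $w_i^t\ge\frac{\tau u_p}2(1-(1-2\eta)^t)\ge\tau u_p/4$ for $t\ge1/\eta$. The same inequality gives $\beta_i\ge-2\eta\ge-1/2$.

*Item 2.* As $\psi_p\ge0$, a good profile satisfies
$$\langle F_p(w),w_p\rangle-F_i(w)\le6\tau\big(\tfrac54+\log K\big)\le6\tau L=\varepsilon/2 .$$

*Item 3.* On $W_0$, (2) gives $\gamma|g_i|\le C\eta$. Hence, for small $c_0$,
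$$\mathbb E\beta_i^2\le\frac{C\eta^2}{w_i}\le\frac{\gamma u_p}{2w_i}.$$
Using (4) and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
$$\mathbb E\big[\log w_i^+-\log w_i\mid w\big]\ge\eta f_i(w).\tag{5}$$
The left-hand side has mean zero under a stationary law.

*Item 4.* Write $D=D(w',w)$. Changing the policies one at a time gives
$$\|F_p(w)-F_p(w')\|_\infty\le\sum_qI_{pq}\|w_q-w_q'\|_1\le2\sqrt{2D}.$$
Differentiating along a segment in $W_0$ gives
$$|H(w_p)-H(w_p')|\le\Lambda\|w_p-w_p'\|_1.\tag{6}$$
Since $\tau\Lambda\le1$, all terms of $f_i$ other than $\tau\psi_p(w_i)$ change by at most $C\sqrt D$.

Wherever $\psi_p(x)<\Lambda$, we have $u_p/x\le2\Lambda$. There, the derivative of $\psi_p$ with respect to $\sqrt x$ has absolute value
$$\frac{u_p/x+2}{\sqrt x}\le C\sqrt{\Lambda^3K}.$$
We conclude using $|\sqrt{w_i}-\sqrt{w_i'}|\le\sqrt D$ and $1=12L\tau/\varepsilon$. ∎

## B Proof - Coupling of the samples

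Two copies of the chain draw different actions with a probability that is linear in the distance between their policies. Contraction requires a coupling whose cost is quadratic in this distance. We obtain one by making the actions differ only when the rewards are small.

**Lemma B.1.** *Let $w\in W_0$, let $Q$ be a law on samples, and suppose $\kappa=\mathrm{KL}(Q\|P_w)$ is finite.*

*(a) There is a coupling of $Q$ and $P_w$ with $\mathbb E\|X-X'\|_2^2\le C\kappa$.*

*(b) For every $w'\in W_0$, there are a coupling of $P_{w'}$ and $P_w$ and numbers $\Delta_p$, with $\sum_p\Delta_p^2\le CD(w',w)$, such that*
$$\mathbb E(X_i-X_i')^2\le C\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2+C(w_i+w_i')\Delta_p^2\qquad\text{for all }i.$$

*(c) Let $\phi_p:\mathcal A_p\to[-m,m]$, and set $\Phi=\sum_pY_p\phi_p(a_p)$ and $V=\sum_{p,a}w_{p,a}\phi_p(a)^2$. Then*
$$|\mathbb E_Q\Phi-\mathbb E_{P_w}\Phi|\le C\sqrt{\kappa V}+Cm\kappa .$$

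Call a law of $(z,Y)$ **regular** if, given $z$, the rewards $Y_p$ are independent with densities $\rho(\cdot\mid\ell_p(z))$. These densities satisfy
$$\tfrac12\le\rho\le\tfrac32,\qquad|\partial_y\log\rho|\le2,\qquad|\rho(y\mid\ell)-\rho(y\mid\ell')|\le|\ell-\ell'|.\tag{7}$$
We first change the law of a single input.

**Lemma B.2.** *Fix all inputs except $z_j$. Let $q,q'$ be two laws for $z_j$, and set $\theta=\|q-q'\|_1$. The two resulting regular laws can be coupled so that, almost surely,*
$$|Y_p-Y_p'|\le CI_{pj}\theta\qquad\text{for all players }p\ne j.$$
*If $j$ is a player, the same coupling satisfies, for every action $a$,*
$$\mathbb E(X_{j,a}-X'_{j,a})^2\le C\big(\sqrt{q_a}-\sqrt{q_a'}\big)^2+Cq_a\theta^2 .$$

**Proof.** We draw the rewards of the players $p\ne j$ first, and the input $z_j$ afterwards.

*The other rewards.* Treat the players $p\ne j$ in turn. Draw $Y_p$ and $Y_p'$ from their conditional laws given the rewards already drawn, using the same uniform quantile.

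At a given stage, let $\Sigma$ be the sum of the differences $|Y_k-Y_k'|$ so far. Let $\mathcal L(z_j)$ and $\mathcal L'(z_j)$ be the likelihoods of the rewards drawn in the two copies. The posterior laws of $z_j$ are $h\,dq$ and $h'dq'$, where
$$h=\frac{\mathcal L}{\int\mathcal L\,dq},\qquad h'=\frac{\mathcal L'}{\int\mathcal L'dq'}.$$
By (7), two values of $\mathcal L$ have ratio at most $\prod_p(1+2I_{pj})\le e^4$, and the same holds for $\mathcal L'$. Hence $h,h'\in[e^{-4},e^4]$. By (7) again, $|\log\mathcal L-\log\mathcal L'|\le2\Sigma$. It follows that $|\log h-\log h'|\le4\Sigma+e^4\theta$, so
$$\|h-h'\|_\infty\le C(\theta+\Sigma).\tag{8}$$
In particular, the posteriors are at $\ell_1$ distance at most $C(\theta+\Sigma)$.

The conditional distribution functions of the next rewards $Y_p$ and $Y_p'$ are mixtures, under these posteriors, of one family of distribution functions. The members of this family are uniformly within $I_{pj}$ of each other. The two mixtures therefore differ by at most $CI_{pj}(\theta+\Sigma)$. Their densities are at least $1/2$, which gives
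$$|Y_p-Y_p'|\le CI_{pj}(\theta+\Sigma).$$
Thus this stage multiplies $\theta+\Sigma$ by at most $1+CI_{pj}$. Since $\sum_pI_{pj}\le2$, we have $\theta+\Sigma\le C\theta$ throughout. This proves the first claim.

*The input.* If $j$ is a noise variable, draw $z_j$ and $z_j'$ independently from their final posteriors.

If $j$ is a player, write the final posteriors as $b_a=q_ah_a$ and $b_a'=q_a'h_a'$. Given the action $a$, the reward of $j$ has the same survival function $\sigma_a$ in both copies. Its inverse is $2$-Lipschitz and satisfies $\sigma_a^{-1}(1)=0$.

Draw $(z_j,U)$ uniformly in $\{(a,x):0<x<b_a\}$ and $(z_j',U')$ uniformly in $\{(a,x):0<x<b_a'\}$. Use a maximal coupling, so that the two points coincide whenever either lies in the intersection of the two sets. Put
$$Y_j=\sigma_{z_j}^{-1}(U/b_{z_j}),\qquad Y_j'=\sigma_{z_j'}^{-1}(U'/b'_{z_j'}).$$
Both copies have the required law.

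Fix $a$, and suppose by symmetry that $b_a\ge b_a'$ and $b_a>0$. The difference $X_{j,a}-X'_{j,a}$ vanishes unless $z_j=a$, which has probability $b_a$. On that event there are two cases:

- If $U<b_a'$, the points coincide, and $|Y_j-Y_j'|\le2U(1/b_a'-1/b_a)\le2(1-b_a'/b_a)$.
- If $U\ge b_a'$, then $X'_{j,a}=0$ and $Y_j\le2(1-U/b_a)\le2(1-b_a'/b_a)$.

The conditional second moment of the difference is therefore at most
$$\frac{4(b_a-b_a')^2}{b_a}\le16\big(\sqrt{b_a}-\sqrt{b_a'}\big)^2 .$$
By (8) and the bounds on $h$ and $h'$, the right-hand side is at most $C(\sqrt{q_a}-\sqrt{q_a'})^2+Cq_a\theta^2$. ∎

**Proof of Lemma B.1.** Order the inputs. For a noise variable $j$, write $w_j$ for its fixed law. Let $R$ be the regular law under which $z$ has the same law as under $Q$. Let $q_j$ be the conditional law of $z_j$ given $z_{<j}$ under $Q$, and set $\theta_j=\|q_j-w_j\|_1$. The chain rule gives
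$$\kappa=\mathrm{KL}(Q\|R)+\sum_j\mathbb E_Q\,\mathrm{KL}(q_j\|w_j).\tag{9}$$
In particular, $\sum_j\mathbb E\theta_j^2\le2\kappa$. By the Schur test, the matrix $I$ has operator norm at most $2$.

*From $Q$ to $R$.* Keep $z$ fixed and couple the rewards one after another by their conditional quantiles. Since $\rho\ge1/2$, each reward moves by at most twice the total variation distance between its two conditional laws. Pinsker's inequality and the chain rule give
$$\sum_p\mathbb E(Y_p-Y_p')^2\le2\,\mathrm{KL}(Q\|R)\le2\kappa.\tag{10}$$

*From $R$ to $P_w$.* Let $R_j$ be the regular law under which $z_{\le j}$ is distributed as under $Q$, while each later input $z_k$ is drawn independently from $w_k$. The last of these laws is $R$, and $R_0=P_w$.

Under $R_j$ and $R_{j-1}$, the inputs other than $z_j$ have the same joint law. Given these inputs, $z_j$ has law $q_j$ and $w_j$ respectively. We couple $R_j$ and $R_{j-1}$ by Lemma B.2, and glue these couplings together.

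Along the resulting sequence, the action of player $p$ changes only at step $j=p$. All other steps together move its reward by at most $C(I\theta)_p$. Let $a_p$ and $a_p'$ be its actions at the two ends of the sequence, and let $M_{p,a}$ be the change of $X_{p,a}$ at step $p$. The total change of $X_{p,a}$ is at most
$$|M_{p,a}|+C(I\theta)_p\big(\mathbb 1\{a_p=a\}+\mathbb 1\{a_p'=a\}\big).\tag{11}$$

*Part (a).* Square (11) and sum over the coordinates. By Lemma B.2 and (9), the expectation is at most
$$C\sum_p\mathbb E\Big[\mathrm{KL}(q_p\|w_p)+\theta_p^2+(I\theta)_p^2\Big]\le C\kappa .$$
Gluing with the coupling in (10) proves (a).

*Part (b).* Take $Q=R=P_{w'}$. Then $\theta_p=\|w_p-w_p'\|_1$ is deterministic, and $\theta_j=0$ for noise variables. Lemma B.2 and (11) give the claim with $\Delta_p=\theta_p+(I\theta)_p$. Indeed, $\sum_p\Delta_p^2\le9\sum_p\theta_p^2\le18D(w',w)$.

*Part (c).* Put $\nu_p^2=\mathbb E_Q\phi_p(a_p)^2+\mathbb E_{P_w}\phi_p(a_p)^2$ and $\bar V=\sum_p\nu_p^2$. From $q_{p,a}\le2w_{p,a}+2(\sqrt{q_{p,a}}-\sqrt{w_{p,a}})^2$ and (9), we get
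$$\bar V\le3V+2m^2\kappa .$$
By (10) and Cauchy–Schwarz, $|\mathbb E_Q\Phi-\mathbb E_R\Phi|\le\sqrt{2\kappa\bar V}$.

Under a regular law, $\mathbb E[\Phi\mid z]=\sum_p\phi_p(a_p)(7/12-\ell_p(z)/6)$. Hence
$$|\mathbb E_{R_j}\Phi-\mathbb E_{R_{j-1}}\Phi|\le\mathbb E_{R_j}\Big[\sum_a|q_{j,a}-w_{j,a}|\,|\phi_j(a)|+\theta_j\sum_pI_{pj}|\phi_p(a_p)|\Big],$$
where the first sum is absent if $j$ is a noise variable. We sum this over $j$.

For the first terms, write $|q-w|=|\sqrt q-\sqrt w|(\sqrt q+\sqrt w)$. Cauchy–Schwarz and (9) bound their sum by $\sqrt{2\kappa\bar V}$.

For the second terms, note that the law of $a_p$ under $R_j$ is either its law under $Q$ or $w_p$. Their sum is therefore at most
$$\sum_{p,j}I_{pj}\,\nu_p\sqrt{\mathbb E\theta_j^2}\le2\sqrt{2\kappa\bar V}.$$
Adding the three bounds proves (c). ∎

These couplings are built from conditional quantiles, maximal couplings and gluing on standard Borel spaces. They can therefore be chosen measurably in $w$, $w'$ and $Q$.

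## C Proof - Recursive bound

**Proof of Lemma 6.3.** We may assume that $\kappa=\mathrm{KL}(Q\|P_{w'})$ is finite. Write $w_i^+=w_i(1+\beta_i)$ and $w_i'^+=w_i'(1+\alpha_i)$ as in (3). Let $d(x,y)=x\log(x/y)-x+y$, and set
$$d_i=d(w_i',w_i),\qquad r_i=\frac{w_i'}{w_i},\qquad s_i=r_i-1-\log r_i,\qquad D=\sum_id_i,\qquad S=\sum_is_i .$$
Thus $D=D(w',w)$, and $S$ is the Bregman divergence of the log-barrier. We use two elementary inequalities:
$$s_i\ge\frac{(r_i-1)^2}{2\max(1,r_i)},\qquad w_i'\log^2r_i\le(2+\Lambda)d_i.\tag{12}$$
The first follows from Taylor's formula when $r_i\le1$, and from $\log r\le(r-1/r)/2$ when $r_i\ge1$. The second follows from $e^{-x}-1+x\ge x^2/(2+x_+)$ at $x=\log r_i\le\Lambda$.

Expanding both sides verifies the identity
$$d\big(x(1+\alpha),y(1+\beta)\big)=(1+\alpha)d(x,y)+(\beta-\alpha)(y-x)+x\,d(1+\alpha,1+\beta).$$
Moreover, $d(1+\alpha,1+\beta)\le(\alpha-\beta)^2/(1+\beta)$, and $\beta_i\ge-1/2$. The coefficient of $\alpha_i$ in the first two terms is $d_i-w_i+w_i'=w_i'\log r_i$. For any coupling of the samples, we obtain
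$$\mathbb E\,D(w'^+,w^+)\le D+\mathcal T_1+\mathcal T_2+2\mathcal T_3,$$
where
$$\mathcal T_1=\sum_iv_i(w')d_i+\langle v(w)-v(w'),w-w'\rangle,$$
$$\mathcal T_2=\sum_i\big(\mathbb E_Q\alpha_i-v_i(w')\big)w_i'\log r_i,\qquad\mathcal T_3=\sum_iw_i'\,\mathbb E(\alpha_i-\beta_i)^2 .$$

**First term.** The parts of $v$ that are constant over the actions of a player do not contribute to the inner product. The entropy contributes $-\gamma D(w',w)-\gamma D(w,w')$. By monotonicity (1),
$$\langle v(w)-v(w'),w-w'\rangle\le-\gamma D-\gamma\sum_iu_p\big(r_i+r_i^{-1}-2\big).$$
Since $w'$ is good and $d_i\ge0$, (4) gives
$$\sum_iv_i(w')d_i\le\frac\gamma4D+\gamma\sum_iu_p\big(\log r_i-1+r_i^{-1}\big).$$
Adding these and using $u_p\ge1/K$,
$$\mathcal T_1\le-\frac{3\gamma}4D-\frac\gamma KS.\tag{13}$$

**Second term.** By (3), $\mathcal T_2=\lambda\eta(\mathbb E_Q\Phi-\mathbb E_{P_{w'}}\Phi)$, where $\Phi$ is as in Lemma B.1(c) with
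$$\phi_p(a)=\log r_{p,a}-\mathrm{KL}(w_p'\|w_p).$$
These functions are bounded by $2\Lambda$ and are centered under $w_p'$. By (12), $V\le(2+\Lambda)D$. Applying Lemma B.1(c) at $w'$,
$$\mathcal T_2\le C\eta\sqrt{\kappa LD}+C\eta L\kappa\le\frac\gamma8D+CL\frac\eta\tau\kappa.\tag{14}$$

**Third term.** Only this term depends on the coupling. Let $X'$, $\tilde X$ and $X$ come from samples of laws $Q$, $P_{w'}$ and $P_w$. Couple the first two by Lemma B.1(a) and the last two by Lemma B.1(b). By (3), $\alpha_i-\beta_i$ is the sum of four differences, which we bound separately.

*The change of law.* Since $w_i'\ge\tau/(4K)$ and $\eta K\le1$,
$$\eta^2\sum_i\frac{\mathbb E(X_i'-\tilde X_i)^2}{w_i'}\le\frac{C\eta^2K}\tau\kappa\le C\frac\eta\tau\kappa .$$

*The importance weights.* Set $e_i=w_i'\,\mathbb E(\tilde X_i/w_i'-X_i/w_i)^2$. If $r_i\notin[1/2,2]$, then $e_i\le2(1+r_i)\le Cs_i$ by (12). If $r_i\in[1/2,2]$, then Lemma B.1(b) and (12) give
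$$e_i\le\frac{2\,\mathbb E(\tilde X_i-X_i)^2}{w_i'}+\frac{2(r_i-1)^2}{r_i}\le Cs_i+C\Delta_p^2 .$$
Therefore $\eta^2\sum_ie_i\le C\eta^2(S+KD)$.

*The rewards.* Since $Y_p$ is the Euclidean norm of $(X_{p,a})_a$,
$$\eta^2\sum_p\mathbb E(Y_p'-Y_p)^2\le\eta^2\,\mathbb E\|X'-X\|_2^2\le C\eta^2(\kappa+D).$$

*The regularizer.* For the log-barrier part of $g$, (12) and the definition of $W_0$ give
$$\gamma^2u_p^2w_i'\Big(\frac1{w_i'}-\frac1{w_i}\Big)^2=\frac{\gamma^2u_p^2}{\min(w_i,w_i')}\cdot\frac{(r_i-1)^2}{\max(1,r_i)}\le8\eta^2s_i .$$
By (12) and (6), the logarithm and the entropy contribute at most $C\gamma^2\Lambda^2D\le C\eta^2D$ in total.

Altogether,
$$\mathcal T_3\le C\eta^2(S+KD)+C\frac\eta\tau\kappa .$$
By (2), $\eta^2\le c_0\gamma/K$. For small $c_0$, this yields
$$2\mathcal T_3\le\frac\gamma KS+\frac\gamma8D+C\frac\eta\tau\kappa .$$
Adding (13) and (14) proves the lemma. ∎

**Proof of Lemma 6.4.** Under $\mathbb P(\cdot\mid E)$, let $Q_t$ be the conditional law of the sample of the first copy at iteration $t$, given its past. Set $\kappa_t=\mathrm{KL}(Q_t\|P_{w'^t})$. By the chain rule,
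$$\sum_{t<n}\mathbb E[\kappa_t\mid E]\le\mathrm{KL}\big(\mathbb P(\cdot\mid E)\,\|\,\mathbb P\big)=\log\frac1{\mathbb P(E)}.$$

Draw the two initial profiles independently, the first from its law given $E$. Their divergence is at most $N\Lambda$. At each iteration $t<n$, the profile $w'^t$ is almost surely good, so we can couple $Q_t$ and $P_{w^t}$ by Lemma 6.3. Given the joint past, each sample has the conditional law prescribed by its own copy, so both trajectories have the required law. Iterating the inequality of Lemma 6.3 concludes. ∎

## D Proof - Final bound

**Proof of Lemma 6.5.** Set $\zeta=N\Lambda e^{-\gamma n/2}$. The parameters satisfy
$$\zeta\le e^{CL-L/(2c_0)},\qquad n\le c_0^{-2}e^{CL},\qquad\max\{G/\tau,\ KN,\ 1/\delta\}\le e^{CL}.$$
Each condition on $c_0$ below thus follows from an inequality of the form $c_0^{-C}e^{CL-L/(Cc_0)}\le1$. Such an inequality holds for all $L\ge1$ once $c_0$ is a small enough universal constant.

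Let $(w'^t)_{t\le2n}$ be the chain started from $\pi$.

**A long good run continues.** For $t\in[n,2n]$ and a coordinate $i$, define
$$E_{t,i}=\big\{w'^{t-n},\dots,w'^{t-1}\text{ are good and }f_i(w'^t)>\tau/8\big\}.$$
Suppose this event has positive probability. Apply Lemma 6.4 to it on the window $[t-n,t]$, with a second copy started from $\pi$.

At the end of the window, $f_i$ exceeds $\tau/8$ in the conditioned copy. In the second copy it has nonpositive mean, by Lemma 6.2(3). Lemma 6.2(4) and Jensen's inequality give
$$\frac{\tau^2}{64G^2}\le\zeta+CL\frac\eta\tau\log\frac1{\mathbb P(E_{t,i})}.$$
For small $c_0$, $\zeta$ is at most half of the left-hand side. Substituting the values of $G$ and $\eta$, we get
$$\mathbb P(E_{t,i})\le\delta_1:=e^{-L/(Cc_0)}.$$

**A good run attracts every trajectory.** Let $E_0$ be the event that $w'^0,\dots,w'^{n-1}$ are good. By hypothesis, $\mathbb P(E_0)\ge1-n\delta_0\ge3/4$. Let $E_1$ be the event that $\max_if_i(w'^t)\le\tau/8$ for all $t\in[n,2n]$.

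On $E_0\setminus E_1$, the first violation realizes one of the events $E_{t,i}$. Hence, for small $c_0$,
$$\mathbb P(E_1^c\mid E_0)\le3nKN\delta_1\le\frac12,\qquad\text{so}\qquad\log\frac1{\mathbb P(E_1\mid E_0)}\le6nKN\delta_1 .$$

Given $E_0$, the process $(w'^{n+t})_{t\le n}$ is a copy of the chain, by the Markov property. Apply Lemma 6.4 to this copy and the event $E_1$, with a second copy started from any $w^0\in W_0$. On $E_1$ we have $\chi(w'^{2n})=0$. By Lemma 6.2(4), and for small $c_0$,
$$\mathbb E\,\chi(w^n)\le\frac{8G}\tau\sqrt{\zeta+CnKN\delta_1}\le\frac{\delta}{8n}=\frac{\delta_0}2 .\qquad∎$$

**Proof of Theorems 5.2 and 7.2.** The update and the probability of each action profile are continuous in $(\lambda,w)\in[0,1]\times W_0$. The law of the rewards given the actions does not depend on $(\lambda,w)$. The transition kernel therefore maps continuous functions of $(\lambda,w)$ to continuous functions.

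Since $W_0$ is compact, this has two consequences. For each $\lambda$ the chain has a stationary law on $W_0$, by the Krylov–Bogolyubov theorem. Also, $\Theta$ is continuous, because $\chi$ is jointly continuous in $(\lambda,w)$.

For $\lambda=0$, the uniform profile is a fixed point, and its residuals are at most $-\tau/2$. Lemma 6.5, applied to the Dirac mass at this profile, gives $\Theta(0)\le\delta_0/2$.

If $\Theta(\lambda)\le\delta_0$, then any stationary law $\pi$ satisfies
$$\pi(\text{not good})\le\mathbb E_\pi\chi\le\Theta(\lambda)\le\delta_0,$$
and Lemma 6.5 gives $\Theta(\lambda)\le\delta_0/2$. Thus $\Theta$ takes no value in $(\delta_0/2,\delta_0]$. By continuity, $\Theta(1)\le\delta_0/2\le\delta$.

Now let $\lambda=1$ and $t\ge2n$. Since $n\ge1/\eta$, Lemma 6.2(1) gives $w^{t-n}\in W_0$. By the Markov property, $w^t$ is good with probability at least $1-\delta$. By Lemma 6.2(2), all individual gaps are then at most $\varepsilon/2$. Finally,
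$$2n\le\frac{4L}{c_0\eta\tau}=\frac{576}{c_0^2}\,L^8\left(\frac K{\varepsilon^2}+\frac1{\varepsilon^4}\right).$$
This proves Theorem 7.2 with $C_0=576/c_0^2$. Theorem 5.2 follows because $\mathrm{EG}=\mathrm{Gap}_1+\mathrm{Gap}_2$. ∎

**Proof of Corollary 5.3.** For (i), use confidence $\delta/T$ and the smallest $\varepsilon\in(0,1]$ such that $T_0(\varepsilon,\delta/T)\le T/2$. Then take a union bound over the iterations.

For (ii), on the interval $[2^k,2^{k+1})$, use confidence $4^{-k}\delta$ and the smallest $\varepsilon\in(0,1]$ such that $T_0(\varepsilon,4^{-k}\delta)\le2^k/k$. Apply Theorem 5.2 conditionally on the profile at time $2^k$. The total failure probability is at most $\sum_{k\ge1}2^k4^{-k}\delta=\delta$.

In both cases, solving for $\varepsilon$ gives the stated rate. If no such $\varepsilon$ exists, the stated bound exceeds a constant and holds trivially. ∎

**Proof of Proposition 5.4.** The proofs of Lemma 6.2(1) and of (5) use only the player's own update and the fact that losses lie in $[0,1]$. They remain valid when $F_p(w^t)$ is replaced by the conditional mean $F^t$ of the adversary's loss vector. For every action $a$, they give
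$$\mathbb E\big[\log\mu_a^{t+1}-\log\mu_a^t\big]\ge\frac\eta6\,\mathbb E\big[\langle F^t,\mu^t\rangle-F_a^t\big]-\gamma(1+\log K).$$
Summing over $t$ bounds the expected regret by
$$\frac{6\log K}\eta+6\tau(1+\log K)T.$$
The second term is at most $\varepsilon T/2$. The first is at most $6\tau n\le\varepsilon T/2$, since $T\ge T_0\ge n$. ∎
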